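# Minimax Sample Complexity of Deterministic Policies for Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-makers who balance several objectives often cannot leave their actions to a coin flip. The trade-offs available to deterministic policies form a non-convex Pareto frontier. This frontier can be approximated when the model is known, but the amount of data needed to learn it has not been determined. In this paper, we determine it up to logarithmic factors for any fixed number $d\ge2$ of objectives, given a generative model. With $S$ states, $A$ actions, horizon $H$ and values normalized to $[0,1]$, the minimax number of samples is

$$\widetilde\Theta\Big(N\,\frac{H+\min\{SH,\,1/\epsilon\}}{\epsilon^2}\Big),$$

where $N=SAH$ for episodic problems and $N=SA$ for discounted problems with $S\ge H$. On large state spaces, determinism therefore raises the familiar rate $\epsilon^{-2}$ to $\epsilon^{-3}$. A penalized, preference-conditioned Bellman operator attains this rate for the entire frontier in polynomial time. The lower bound holds even for two objectives and one target known in advance.

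## 1. Introduction

Medical treatment, resource allocation and safety-critical control all involve competing criteria, and they often call for policies that treat identical situations identically. With a single reward this requirement is free, since some optimal policy is deterministic. With several rewards it is not. In a stochastic environment, the right action on one branch depends on the probabilities of the other branches and on the actions taken there.

Vamplew et al. (2022) showed that this coupling can make multi-objective Q-learning converge to the wrong deterministic policy. Ding et al. (2025) tested several remedies, found limitations in them, and identified estimation noise as a central obstacle. A basic question underlies these findings: *how many samples does any method need to learn an optimal deterministic trade-off?* Sharp answers exist for linear preferences and for randomized constrained policies. To our knowledge, none exists for the deterministic frontier.

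Our starting point is the planning method of Joshi, Lauffer and Seshia (2026), which assumes a known model. It indexes the frontier by Chebyshev preferences, and each Bellman backup chooses a map that gives every successor state its own preference. When the model is estimated, this map can fit the noise in each transition probability. We charge it for its description length and show that the resulting sample cost is unavoidable.

The **main contributions** are the following.

1. We prove that every deterministic policy is approximately dominated by one whose successor maps have a short description (Theorem 4.5).
2. We give a penalized Bellman operator that learns the whole deterministic frontier at the rate above, with a certified lower bound on the value of each returned policy (Theorem 6.1).
3. We prove a matching lower bound for adaptive learners, assuming $S\ge32$, $A\ge2$, $H\ge2\log_2S$ and $\epsilon\le1/64$ (Theorem 7.1). It also applies to deterministic policies under a single expectation constraint.

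Section 2 discusses earlier work and Section 3 states the problems. Sections 4 and 5 develop the policy class and the Bellman update, which Section 6 combines into a learner. Section 7 gives the lower bound and Section 8 concludes. The appendices contain the full proofs.

## 2. Related Work

Three lines of work bear on our results: *learning convex trade-offs*, *deterministic planning*, and *derandomization*.

**Learning Convex Trade-offs.** In our normalization, one discounted reward requires $\widetilde\Theta(SAH/\epsilon^2)$ samples (Azar et al., 2013; Li et al., 2024). For fixed $d$, the same rate serves all linear preferences at once (Wang, 2026). It also suffices for randomized policies under a constraint that may be violated by $\epsilon$ (Vaswani et al., 2022). These results concern the convex hull of the deterministic values. They do not produce deterministic policies in the non-convex parts of the frontier.

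**Deterministic Planning.** White (1982) introduced a set-valued Bellman recursion. Joshi et al. (2026) parameterize the frontier by the Chebyshev scalarization of Bowman (1976), and we use their Principle of Aligned Dominance. McMahan (2024; 2025) gives approximation schemes for deterministic constrained policies. From that work we borrow the device of processing successors one at a time. Pruning on a grid goes back at least to Papadimitriou and Yannakakis (2000).

These methods assume a known model. Combining them with the simulation lemma (Kearns and Singh, 2002) gives $\widetilde O(S^2AH^2/\epsilon^2)$ samples, which is quadratic in $S$. Montenegro et al. (2025) learn parametric deterministic policies by policy gradients under additional structural assumptions.

**Derandomization.** Deterministic policies lose nothing in atomless discounted models (Feinberg and Piunovskiy, 2019). In supervised learning, atoms obstruct derandomization, and treating heavy and light atoms separately is an established idea (Larsen et al., 2024; Noarov and Roth, 2026). We apply it to histories. Our rounding adapts interval halving from approximate necklace splitting (Alon and Graur, 2021).

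Two further groups of standard tools appear in the proofs. The upper bound uses description-length penalties (Barron and Cover, 1991) and a betting-style inequality (Waudby-Smith and Ramdas, 2024). The lower bound uses paired perturbations (Paninski, 2008), moment matching (Cai and Low, 2011) and routing trees (Domingues et al., 2021).

## 3. Preliminaries and Problem Formulation

**Definition 3.1 (MOMDP).** A *discounted* multi-objective Markov decision process has states $\{1,\dots,S\}$, $A$ actions, an initial state $s_0$, a kernel $P$, rewards $R(s,a)\in[0,1]^d$ with $d\ge2$, and a discount factor $\gamma$ with $H:=1/(1-\gamma)\ge2$. The value of a policy is

$$V^\pi(s)=(1-\gamma)\,\mathbb E^\pi_s\sum_{t\ge0}\gamma^tR(s_t,a_t).$$

An *episodic* MOMDP has $H\ge2$ steps, time-dependent $P_t$ and $R_t$, and value $V^\pi(s)=\frac1H\mathbb E^\pi_s\sum_{t=0}^{H-1}R_t(s_t,a_t)$.

**Notation.** Let $\Pi$ be the set of deterministic history-dependent policies, and write $V^\pi=V^\pi(s_0)$. The order $\preceq$ is componentwise, and $\mathbf 1$ is the all-ones vector. The notation $\widetilde O,\widetilde\Theta$ hides logarithmic factors. We let $\Gamma\le S$ be a known bound on the support size of each transition distribution. One may always take $\Gamma=S$.

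The learner knows everything except the kernel. A *sample* is an independent next state drawn at a pair $(s,a)$ of its choice, or at a triple $(t,s,a)$ in the episodic case. We prove the upper bound for the first problem below and the lower bound for the second, which is easier.

> **Problem Statement: Certified Pareto Cover ($\epsilon$-CPC)**
>
> Output a finite list of policies $\pi\in\Pi$, each with a vector $u(\pi)$, such that:
>
> - **Soundness:** $u(\pi)\preceq V^\pi$ for every listed $\pi$.
> - **Coverage:** for every $\pi^*\in\Pi$, some listed $\pi$ has $V^{\pi^*}\preceq u(\pi)+\epsilon\mathbf 1$.

> **Problem Statement: Target Attainment ($\epsilon$-TA)**
>
> A target $z$ is given before sampling, with the promise that $z\preceq V^{\pi^*}$ for some $\pi^*\in\Pi$. Output $\pi\in\Pi$ with $V^\pi\succeq z-\epsilon\mathbf 1$.

A certified cover solves $\epsilon$-TA for every target. It also gives an $\epsilon$-optimal deterministic policy for every monotone utility of $V^\pi$ that is $1$-Lipschitz in the maximum norm: choose the certificate of greatest utility. Similarly, it maximizes $V_1$ subject to $V_i\ge z_i$ for $i\ge2$, with error $\epsilon$ in the objective and the constraints. Each of these last two tasks in turn solves $\epsilon$-TA, so both of our bounds apply to them.

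**Example 3.2.** Let $s_0$ have $2J$ successors. An unknown half have probability $(1+\rho)/(2J)$ each, and the others have probability $(1-\rho)/(2J)$, where $0<\rho\le1/(4J)$. At each successor, the agent chooses between absorbing states with rewards $(1,0)$ and $(0,1)$. Consider the target $\frac{\gamma^2}{2}(1+\rho,1-\rho)$.

A randomized policy attains it without data, by flipping a coin of bias $(1+\rho)/2$. A deterministic policy must assign exactly the likelier half to the first objective, because any $J+1$ successors carry too much mass. Taking $\rho$ of order $\epsilon$ and $J$ of order $1/\epsilon$ suggests a cost of $J/\rho^2\approx\epsilon^{-3}$ samples.

Sections 4 and 5 concern the discounted model. For $\epsilon,\delta\in(0,1)$, we fix

$$\eta=\frac\epsilon{10},\qquad T=\Big\lfloor H\ln\frac d\eta\Big\rfloor+1,\qquad \zeta=\frac{\eta}{T(S+1)},$$

$$\kappa^*=3H+2\min\Big\{\Gamma H,\frac d\eta\Big\}+d\Big\lceil\log_2\frac{dSH}\eta\Big\rceil,\qquad b=\frac\eta{\kappa^*}.$$

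## 4. Preference-Based Selection and Block Plans

We first use preferences to keep sets of candidates small.

**Definition 4.1 (Chebyshev Selection).** For a nonnegative unit vector $w$, let $O_w(x)=\min_{i:w_i>0}x_i/w_i$. Let $\mathcal W$ consist of the directions $y/\|y\|_2$ of the nonzero points $y\in(\zeta\mathbb Z)^d\cap[0,SH+1]^d$. Given a finite nonempty set of candidates with scores $u\in[-SH,1]^d$, the operation $\mathrm{Select}$ retains one maximizer of $O_w(u+SH\mathbf 1)$ for each $w\in\mathcal W$.

The following is a grid version of Lemma A.1 of Joshi et al. (2026).

**Lemma 4.2 (Aligned Dominance).** For each candidate with score $u$, some retained candidate has score at least $u-\zeta\mathbf 1$.

*Proof.* Round $x=u+SH\mathbf 1$ down to a grid point $y$. If $y=0$, any retained candidate works. Otherwise take $w=y/\|y\|_2$. The shifted score $x'$ retained for $w$ satisfies $O_w(x')\ge O_w(x)\ge\|y\|_2$. Hence $x'\succeq y\succeq x-\zeta\mathbf 1$. ∎

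Our candidates will be policies that eventually switch to a fixed stationary policy.

**Definition 4.3 (Library).** A finite family $\Sigma$ of stationary deterministic policies is a *library* if, for every probability vector $\lambda\in\mathbb R^d$, some $\sigma\in\Sigma$ satisfies

$$\lambda\cdot V^\sigma(s)\ge\lambda\cdot V^\pi(s)-2\eta\qquad\text{for all }s\text{ and all }\pi\in\Pi.$$

**Definition 4.4 (Block Plan).** Each $\sigma\in\Sigma$ is a *plan* of depth $0$ at every state. Any other plan at $s$ of depth at most $t$ consists of an action $a$ and a partition of $\{1,\dots,S\}$ into $k$ intervals, called *blocks*. Each block is either labelled by a library policy, or is a singleton $\{s'\}$ labelled by a plan at $s'$ of depth at most $t-1$.

The plan takes action $a$, observes $s'$, and continues with the label $\pi_{s'}$ of the block containing $s'$. A library policy $\sigma$ has the same form, with $a=\sigma(s)$, $k=1$ and $\pi_{s'}=\sigma$.

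Every plan is a deterministic policy. Let $V(\pi)$ and $\hat V(\pi)$ be its values, from its own state, under $P$ and under a second kernel $\hat P$. Its *cost* is the expected discounted number of blocks under $\hat P$:

$$\kappa(\pi)=k+\gamma\sum_{s'}\hat P(s'\mid s,a)\,\kappa(\pi_{s'}).$$

Library policies have cost $H$, and every plan has cost at most $SH$.

**Theorem 4.5 (Coverage by Inexpensive Plans).** Let $\Sigma$ be a library. For every $\pi^*\in\Pi$, there is a plan $\pi$ at $s_0$ of depth at most $T$ such that $V(\pi)\succeq V^{\pi^*}-3\eta\mathbf 1$, and $\kappa(\pi)\le\kappa^*$ for every kernel $\hat P$.

*Proof Sketch.* We follow $\pi^*$ on the histories of discounted probability at least $\eta/d$. These form a tree with at most $d/\eta$ leaves. Beyond the tree, a single mixture of library policies does almost as well as $\pi^*$. Since each history leaving the tree is light, this mixture can be rounded to a labelling that is constant on a few intervals. Appendix A gives the proof.

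## 5. Penalized Bellman Update and Its Guarantees

**Main Idea:** We maximize Chebyshev scores in the empirical model, while subtracting $b$ from every objective for each block. This penalty covers the noise that the block could fit. By Theorem 4.5, the plans that matter pay a total penalty of at most $b\kappa^*=\eta$.

Put

$$Q=\Big\lceil\frac{2H}{\eta^2}\Big\rceil,\qquad \ell=\ln\frac{8S^2A(Q+1+d|\Sigma|)}{\delta},\qquad n=\Big\lceil\frac{\kappa^*\ell}{\eta^2}\Big\rceil.$$

Let $\hat P$ be the empirical kernel from $n$ samples per pair, drawn independently of $\Sigma$. The *score* of a plan is $U(\pi)=\hat V(\pi)-b\kappa(\pi)\mathbf 1$.

**Definition 5.1 (Penalized Preference Bellman Operator).** Let $C$ assign a finite set of plans to each state. For each $(s,a)$, we build sets $D_j(s,a)$ of partial plans whose blocks cover $\{1,\dots,j\}$.

The set $D_0$ holds the empty partial plan, with score $(1-\gamma)R(s,a)$. Appending a block $I$ adds

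$$\gamma\sum_{s'\in I}\hat P(s'\mid s,a)\,U(\pi_{s'})-b\mathbf 1$$

to the score. For $j=1,\dots,S$, the set $D_j$ is obtained by applying $\mathrm{Select}$ to all candidates of two kinds:

- a member of $D_i$ with $i<j$, followed by the block $\{i+1,\dots,j\}$ with a label in $\Sigma$;
- a member of $D_{j-1}$, followed by the block $\{j\}$ with a label in $C(j)$.

Finally, $(\mathcal TC)(s)=\mathrm{Select}\big(\Sigma\cup\bigcup_aD_S(s,a)\big)$.

A completed plan has score exactly $U$. All scores lie in $[-SH,1]^d$, since $b\le1$ and $S+\gamma SH=SH$.

**Theorem 5.2.** Let $C_0(s)=\Sigma$ and $C_t=\mathcal T^tC_0$.

1. **Uniform Evaluation:** With probability at least $1-\delta/2$, every plan at every state satisfies $\|\hat V(\pi)-V(\pi)\|_\infty\le2\eta+b\kappa(\pi)$.
2. **Envelope:** For every plan $\pi$ at $s$ of depth at most $t$, some $\pi'\in C_t(s)$ has $U(\pi')\succeq U(\pi)-t(S+1)\zeta\mathbf 1$.

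*Proof Sketch.* For the first part, we apply concentration to $\ln(1\pm\eta V_i)$ and take a union bound over block descriptions. Concavity carries the inequality through the Bellman equation. The second part applies Lemma 4.2 once per block. Appendix B gives the proof.

**Discussion of Theorem 5.2.** The first part holds for plans chosen after seeing the data, so $U(\pi)-2\eta\mathbf 1$ is a valid certificate. The second part shows that selection loses at most $\eta$ over $T$ updates. As in the method of Joshi et al., execution does not store the history. The agent remembers either a depth and a preference, which identify a stored plan at the current state, or the name of a library policy.

## 6. Obtaining Pareto-optimal Policies from Samples

**Algorithm 1: Learning a Certified Pareto Cover**

1. From a first batch of samples, learn a library $\Sigma$ by solving a grid of scalar problems (Lemma C.1).
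2. Draw $n$ fresh samples per pair and form $\hat P$.
3. Compute $C_T=\mathcal T^TC_0$.
4. Return the plans in $C_T(s_0)$, with certificates $u(\pi)=U(\pi)-2\eta\mathbf 1$.

**Theorem 6.1 (Upper Bound).** Let $\iota=\ln\frac{dSAH}{\epsilon\delta}$. Let $N=SA$ in the discounted model and $N=SAH$ in the episodic model. Then $\epsilon$-CPC can be solved with probability at least $1-\delta$ from

$$O\Big(\frac{Nd\,\iota}{\epsilon^2}\Big(H+\min\Big\{\Gamma H,\frac d\epsilon\Big\}+d\,\iota\Big)\Big)$$

samples. For fixed $d$, the number of arithmetic operations is polynomial in $S,A,H,1/\epsilon$ and $\ln(1/\delta)$.

*Proof Sketch.* Uniform evaluation gives soundness. For coverage, we compress a policy by Theorem 4.5, evaluate the resulting plan, and apply the envelope property. Episodic models are handled by adding time to the state. Appendix C gives the proof.

## 7. A Matching Lower Bound

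**Theorem 7.1 (Lower Bound).** Let $d=2$, $S\ge32$, $A\ge2$, $3\le\Gamma\le S$, $H\ge2\log_2S$ and $0<\epsilon\le1/64$. Put $H'=H$ in the episodic model and $H'=\min\{S,H\}$ in the discounted model. Suppose that a randomized, adaptive learner solves $\epsilon$-TA with probability at least $3/4$ on every instance with these parameters. Then its sample budget is at least

$$\frac{c\,N}{\ln^8(SAH)}\cdot\frac{H'+\min\{\Gamma H',1/\epsilon\}}{\epsilon^2},$$

where $c>0$ is a universal constant.

*Proof Sketch.* We place copies of Example 3.2 along a chain, and tune the exit probabilities so that all exits have nearly equal weight. The target then limits the *number* of exits that can be assigned to the first objective. To attain it, the learner must find the action whose exits are least uniform in half of the layers. Moment matching hides this action among the others. Appendix D gives the proof.

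**Discussion of Theorem 7.1.** Adding zero rewards extends the bound to all $d\ge2$. For fixed $d$, it matches Theorem 6.1 up to logarithms in the episodic model, and in the discounted model whenever $S\ge H$.

To compare with the usual units, take $\Gamma=S$ and let $\epsilon'=H\epsilon\le1$ be the accuracy for unnormalized returns. The discounted rate is then

$$\widetilde\Theta\Big(\frac{SAH^3}{\epsilon'^2}\min\Big\{S,\frac1{\epsilon'}\Big\}\Big),$$

and the episodic rate has $H^4$ in place of $H^3$. Relative to the rate of Vaswani et al. (2022) for randomized policies, determinism costs a factor of $\min\{S,1/\epsilon'\}$.

## 8. Conclusion

We determined, up to logarithms, the sample complexity of learning deterministic trade-offs from a generative model. Charging a preference-conditioned Bellman backup for the description of its successor map gives an optimal learner. In the worst case, the entire frontier is no harder to learn than one prescribed point on it.

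For discounted models with $S<H$, our bounds can differ by a factor of up to $H/S$, beyond logarithms. We also leave open the optimal dependence on $d$, and the corresponding questions for online and model-free learners.

## A. Coverage by Inexpensive Plans

We use the Shapley–Folkman lemma (Starr, 1969). For finitely many nonempty sets $Y_i\subset\mathbb R^d$, every point of $\sum_i\operatorname{conv}Y_i$ can be written as $\sum_iy_i$, with $y_i\in\operatorname{conv}Y_i$ for all $i$ and $y_i\in Y_i$ for all but at most $d$ indices.

**Lemma A.1 (Interval Rounding).** Let $X_h(\sigma)\in[0,\tau]^d$ for $h=1,\dots,p$ and $\sigma\in\Sigma$. Let $y\in\operatorname{conv}\{\sum_hX_h(\sigma):\sigma\in\Sigma\}$. Then some sequence $\sigma_1,\dots,\sigma_p$ changes value at most $d\lceil\log_2p\rceil$ times and satisfies

$$\Big\|\sum_hX_h(\sigma_h)-y\Big\|_\infty\le d\tau.$$

*Proof.* For an interval $I$, put $Y_I=\{\sum_{h\in I}X_h(\sigma):\sigma\in\Sigma\}$. We maintain a partition of $\{1,\dots,p\}$ into intervals and a representation $y=\sum_Iy_I$. At most $d$ intervals are *open*, and these have $y_I\in\operatorname{conv}Y_I$. The others are *closed*, and have $y_I\in Y_I$. Initially there is one interval, and it is open.

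In each round, split every open interval $I$ of length greater than one into halves $I'$ and $I''$. Using the same convex coefficients on both halves gives $y_I\in\operatorname{conv}Y_{I'}+\operatorname{conv}Y_{I''}$. Now apply the Shapley–Folkman lemma to the sum over these halves and the open singletons. All but at most $d$ of them can then be closed.

Each round adds at most $d$ intervals. After $\lceil\log_2p\rceil$ rounds, every open interval is a singleton. Label each closed interval by a policy that realizes $y_I$, and label the open singletons arbitrarily. Each open singleton contributes error at most $\tau$. ∎

**Proof of Theorem 4.5.**

**1. The heavy tree.** Since $\pi^*$ is deterministic, a history is a state sequence $h=(s_0,\dots,s_t)$. Write $s_h$ for its last state and $\mu(h)=\gamma^t\Pr^{\pi^*}(h)$ for its mass. The masses of all histories sum to $H$. The masses in any prefix-free set sum to at most $1$.

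Put $\tau=\eta/d$, and call $h$ *heavy* if $\mu(h)\ge\tau$. The heavy histories form a rooted tree $\mathcal H$ with at most $H/\tau$ nodes and at most $1/\tau$ leaves. It has at most $T$ levels, because $\gamma^t\le e^{-t/H}$.

Let $F$ consist of the non-heavy one-step extensions of heavy histories, including those of mass zero. This set is prefix-free, and $|F|\le dSH/\eta$. Writing $\pi^*|h$ for the continuation of $\pi^*$ after $h$, we have

$$V^{\pi^*}=(1-\gamma)\sum_{h\in\mathcal H}\mu(h)R(s_h,\pi^*(h))+x,\qquad x=\sum_{h\in F}\mu(h)V^{\pi^*|h}(s_h).$$

**2. Replacing the continuations.** For $h\in F$, put $X_h(\sigma)=\mu(h)V^\sigma(s_h)\in[0,\tau]^d$. Let $Y=\operatorname{conv}\{\sum_{h\in F}X_h(\sigma):\sigma\in\Sigma\}$. The library property and $\sum_{h\in F}\mu(h)\le1$ give

$$\min_\lambda\max_{y\in Y}\lambda\cdot(y-x)\ge-2\eta,$$

where $\lambda$ ranges over probability vectors. By the minimax theorem, some $y\in Y$ satisfies $y\succeq x-2\eta\mathbf 1$.

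Order $F$ first by parent and then by last state, and apply Lemma A.1. Let $\pi$ follow $\pi^*$ on $\mathcal H$ and switch to $\sigma_h$ at $h\in F$. This is a plan of depth at most $T$, and

$$V(\pi)\succeq V^{\pi^*}-(2\eta+d\tau)\mathbf 1=V^{\pi^*}-3\eta\mathbf 1.$$

**3. Counting blocks.** Suppose $h\in\mathcal H$ has $c_h$ heavy children, and the label changes $j_h$ times along its other children. Those other children form at most $c_h+1$ runs of consecutive states. The number of blocks needed at $h$ is therefore

$$k_h\le2c_h+1+j_h\le3+2(c_h-1)^++j_h.$$

Outside $\mathcal H$ we have $k_h=1$.

Let $\hat\mu$ denote the masses obtained by running $\pi$ under $\hat P$. Then $\kappa(\pi)=\sum_h\hat\mu(h)k_h$, with $\hat\mu\le1$ and $\sum_h\hat\mu(h)=H$. The sum $\sum_{h\in\mathcal H}(c_h-1)^+$ is the number of leaves minus one, and each $c_h\le\Gamma$. Hence

$$\sum_{h\in\mathcal H}\hat\mu(h)(c_h-1)^+\le\min\{\Gamma H,d/\eta\}.$$

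Finally, $\sum_hj_h\le d\lceil\log_2|F|\rceil$. Adding the three contributions gives $\kappa(\pi)\le\kappa^*$. ∎

## B. Bellman Update

**Proof of Theorem 5.2, Uniform Evaluation.** Condition on $\Sigma$. For $\theta\in\{\eta,-\eta\}$, let $f(v)=\ln(1+\theta v)$. On $[0,1]$, this function is concave and $1$-Lipschitz, and $\theta v-\eta^2\le f(v)\le\theta v$.

**1. One function.** Fix $(s,a)$ and $g:\{1,\dots,S\}\to[0,1]$. Write $Pg$ and $\hat Pg$ for the expectations of $g$ under the two rows at $(s,a)$. If $s'_1,\dots,s'_n$ are the samples from this row, then

$$\mathbb E\prod_{j=1}^n\frac{1+\theta g(s'_j)}{1+\theta Pg}=1.$$

By Markov's inequality, with probability at least $1-e^{-x}$,

$$\hat P(f\circ g)\le f(Pg)+x/n.\tag{1}$$

**2. All block descriptions.** Let $\mathcal G_k$ contain the functions built from a partition of the states into $k$ intervals, as follows. On each interval, the function is either a constant in $\{0,1/Q,\dots,1\}$, or a coordinate $V_i^\sigma(\cdot)$ of the true value of some $\sigma\in\Sigma$. This class does not depend on $\hat P$, and

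$$|\mathcal G_k|\le\big(S(Q+1+d|\Sigma|)\big)^k.$$

Apply (1) with $x=k\ell$ to all $k$, all $g\in\mathcal G_k$, all pairs $(s,a)$ and both signs of $\theta$. The total failure probability is at most

$$2SA\sum_{k\ge1}\Big(\frac\delta{8SA}\Big)^k\le\frac\delta2.$$

Assume from now on that no failure occurs.

Fix a coordinate $i$ and a plan $\pi$ at $s$ with action $a$ and $k$ blocks. The function $g(s')=V_i(\pi_{s'})$ is uniformly within $1/Q$ of a member of $\mathcal G_k$, obtained by rounding its values on the singleton blocks. Since $2/Q\le(1-\gamma)\eta^2$,

$$\hat P(f\circ g)\le f(Pg)+k\ell/n+(1-\gamma)\eta^2.\tag{2}$$

**3. Propagation.** We have $V_i(\pi)=(1-\gamma)R_i(s,a)+\gamma Pg$. Concavity of $f$ and (2) give

$$f(V_i(\pi))\ge(1-\gamma)\big(\theta R_i(s,a)-2\eta^2\big)-k\ell/n+\gamma\hat P(f\circ g).$$

Define

$$\Delta(\pi)=f(V_i(\pi))-\theta\hat V_i(\pi)+2\eta^2+\kappa(\pi)\ell/n.$$

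Together with the recursions for $\hat V$ and $\kappa$, the last inequality yields

$$\Delta(\pi)\ge\gamma\sum_{s'}\hat P(s'\mid s,a)\Delta(\pi_{s'}).$$

The infimum of $\Delta$ over all plans at all states is finite and is at least $\gamma$ times itself. It is therefore nonnegative. Using $f(v)\le\theta v$, we obtain

$$\theta\big(\hat V_i(\pi)-V_i(\pi)\big)\le2\eta^2+\kappa(\pi)\ell/n$$

for both signs of $\theta$. Dividing by $\eta$ and using $\ell/(\eta n)\le b$ proves the claim. ∎

**Proof of Theorem 5.2, Envelope.** We use induction on $t$. The case $t=0$ is immediate. For $t\ge1$, a library policy enters the final selection directly and loses at most $\zeta$.

For any other plan, replace each label that is not a library policy by its approximant in $C_{t-1}$. This lowers each coordinate of the score by at most $(t-1)(S+1)\zeta$. Let the blocks of the modified plan end at $j_1<\dots<j_k=S$.

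Appending a block adds a vector that does not depend on the preceding blocks. By Lemma 4.2 and induction on $r$, the set $D_{j_r}$ therefore contains a partial plan whose score is at least that of the first $r$ blocks, minus $r\zeta\mathbf 1$. Since $k\le S$, these selections and the final one lose at most $(S+1)\zeta$ in total. ∎

## C. Sample Complexity of the Learner

We use Theorem 1 of Li et al. (2024), which in our normalization gives the following. There is a universal constant $c_0$ such that, for any scalar reward in $[0,1]$ and any $\eta,\delta'\in(0,1)$, their perturbed model-based planner succeeds with $c_0H\eta^{-2}\ln\frac{SAH}{\eta\delta'}$ samples per pair. That is, with probability at least $1-\delta'$, it returns a stationary deterministic policy that is $\eta$-optimal at every state. The planner solves one empirical MDP.

**Lemma C.1 (Learning a Library).** From $O(dH\iota/\epsilon^2)$ samples per pair, one can compute a family $\Sigma$ with $|\Sigma|\le(\lceil d/\eta\rceil+1)^d$ that is a library with probability at least $1-\delta/2$.

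*Proof.* Let $\Lambda$ be the set of probability vectors whose coordinates are multiples of $1/\lceil d/\eta\rceil$. On one common batch, run the scalar planner with reward $\lambda'\cdot R$ for each $\lambda'\in\Lambda$, taking $\delta'=\delta/(2|\Lambda|)$. Let $\Sigma$ be the resulting family, indexed by $\Lambda$. By a union bound, all runs succeed with probability at least $1-\delta/2$.

Every probability vector $\lambda$ has some $\lambda'\in\Lambda$ with $\|\lambda-\lambda'\|_1\le\eta$. The policy $\sigma$ returned for $\lambda'$ satisfies

$$\lambda\cdot\big(V^\pi(s)-V^\sigma(s)\big)\le\eta+\|\lambda-\lambda'\|_1\le2\eta$$

for all $s$ and $\pi$. ∎

**Proof of Theorem 6.1.** Consider first the discounted model. With probability at least $1-\delta$, the family $\Sigma$ is a library and uniform evaluation holds. Every plan then satisfies

$$V(\pi)-\big(2\eta+2b\kappa(\pi)\big)\mathbf 1\preceq U(\pi)\preceq V(\pi)+2\eta\mathbf 1.\tag{3}$$

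**Soundness.** This is the right-hand inequality of (3).

**Coverage.** Given $\pi^*\in\Pi$, take the plan $\pi$ of Theorem 4.5. Since $b\kappa(\pi)\le\eta$, (3) gives $U(\pi)\succeq V^{\pi^*}-7\eta\mathbf 1$. The envelope property gives $\pi'\in C_T(s_0)$ with $U(\pi')\succeq U(\pi)-\eta\mathbf 1$. Hence $u(\pi')\succeq V^{\pi^*}-10\eta\mathbf 1=V^{\pi^*}-\epsilon\mathbf 1$.

**Resources.** We have $\ell=O(d\iota)$ and $\kappa^*=O(H+\min\{\Gamma H,d/\epsilon\}+d\iota)$. The two batches therefore meet the stated bound. For fixed $d$, the quantities $|\Sigma|$, $|\mathcal W|$ and $T$ are polynomial. Library scores are found by solving linear systems, and each update examines polynomially many candidates. Plans are stored with pointers to their labels.

**Episodic models.** Form a discounted model on the pairs $(t,s)$, with $\gamma=1-1/H$ and rewards $\gamma^{-t}R_t(s,a)/3$. After the last step it enters an absorbing state of reward zero. The rewards lie in $[0,1]^d$ because $\gamma^{-(H-1)}\le e$. This model has $SH+1$ states and the same support bound $\Gamma$, and every value is one third of its episodic counterpart. Apply the discounted result with accuracy $\epsilon/3$, and multiply the certificates by $3$. ∎

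## D. Proof of the Lower Bound

### D.1 The Instances

We use $m$ layers, each a complete binary tree of depth $D$. The parameters depend on the model.

- **Episodic:** $m=\lfloor H/(2\log_2S)\rfloor$ and $D=\lfloor\log_2S\rfloor-1$.
- **Discounted:** $m=\min\{\lfloor S/32\rfloor,\lfloor H/(2\log_2S)\rfloor\}$, and $D$ is the largest integer with $m2^{D+1}\le S/2$.

In both cases $m\ge1$, $D\ge3$ and $m(D+1)\le H/2$.

The process starts at the root of the first tree. Inside a tree, the first action moves left and all other actions move right. An *arm* is a pair consisting of a leaf and an action, so each layer has $M=2^DA\ge16$ arms. With $L=\lceil\log_2S\rceil$, we have

$$m=\Omega(H'/L),\qquad mM=\Omega(N/L),\qquad mM\le SAH.\tag{4}$$

There are also $2J$ exit states $(j,y)$, where $j\in\{1,\dots,J\}$, $y\in\{-1,1\}$ and $1\le J\le\max\{1,\Gamma/8\}$. Finally, there are three absorbing sinks, with rewards $(1,0)$, $(0,1)$ and $(0,0)$. All other rewards are zero. This uses at most $S/2+S/4+3\le S$ states, counted per time step in the episodic model. Unused states are absorbing.

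**Transitions.** A trajectory that exits in layer $r$ will reach a sink at time $t_r=r(D+1)+1\le H/2+1$. A unit reward from that time onward is worth $\beta_r=\gamma^{t_r}$ in the discounted model and $\beta_r=1-t_r/H$ in the episodic model. In both cases $\beta_r\ge1/4$. Put

$$e_r=\frac1{8m\beta_r}\le\frac1{2m},\qquad q_r=\frac{e_r}{1-\sum_{r'<r}e_{r'}}\le\frac1m.$$

Each arm has a hidden vector $\xi\in[-1,1]^J$. For a parameter $\rho\in(0,1]$ fixed below, an arm in layer $r$ moves to exit $(j,y)$ with probability

$$q_r\,\frac{1+\rho y\xi_j}{2J}.$$

Otherwise it moves to the next root, or to the zero sink if $r=m$. Its support has size at most $2J+1\le\Gamma$. Under any policy, the probability of exiting in layer $r$ is $e_r$.

**The prior.** In each layer, one arm is chosen uniformly and independently to be *good*. Given these choices, all hidden coordinates are independent, with law $\nu_1$ on good arms and $\nu_0$ on the others. Put

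$$\alpha_i=\mathbb E_{\nu_i}|\xi_1|,\qquad g=\alpha_1-\alpha_0,\qquad \rho=\frac{64\epsilon}g,\qquad K=mJ.$$

We use two families of instances.

**Forced family.** Here $J=1$, and $\nu_0,\nu_1$ are the point masses at $0$ and $1$. Thus $g=1$ and $\rho\le1$. Whatever the action, exit $(1,1)$ leads to the first sink and exit $(1,-1)$ leads to the second.

**Free family.** At every exit, the first action leads to the first sink and all other actions lead to the second. For $i\in\{0,1\}$, let $\nu_i$ be the law of $\sin\big(\pi(Z+i/2)/L\big)$, where $Z$ is uniform on $\{0,\dots,2L-1\}$.

Both laws are symmetric. Their moments of order less than $2L$ agree, because averaging a trigonometric polynomial of degree less than $2L$ over $2L$ equally spaced angles returns its constant term. Summing the sines gives

$$\alpha_0=\frac{\cot(\pi/2L)}L,\qquad \alpha_1=\frac1{L\sin(\pi/2L)},\qquad g=\frac{\tan(\pi/4L)}L\in\Big[\frac1{2L^2},1\Big].$$

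Set

$$J^*=\min\Big\{\frac\Gamma8,\frac1{512L^2\epsilon m}\Big\},\qquad J_0=\lceil128L^4\ln(8mM)\rceil.$$

We use the free family only when $J^*\ge J_0$, and then take $J=\lfloor J^*\rfloor$. This ensures $K\rho\le1/4$.

In both families the target is

$$z=\frac1{16}\Big(1+\rho\big(\alpha_1-g/8\big),\ 1-\rho\Big).$$

It does not depend on the hidden variables.

### D.2 Attaining the Target Requires Good Arms

Let $\mathcal E$ be the event that, for every arm, $\frac1J\sum_j|\xi_j|$ is within $g/8$ of $\alpha_1$ if the arm is good and of $\alpha_0$ otherwise. This event is certain in the forced family. In the free family, Hoeffding's inequality gives

$$\Pr(\mathcal E^c)\le2mM\,e^{-Jg^2/32}\le1/4.$$

A deterministic policy has only one trajectory that never exits, so it *selects* one arm in each layer. Let $\varphi$ be the fraction of layers in which it selects the good arm.

**Lemma D.1.** On $\mathcal E$, some deterministic policy has value at least $z$. Moreover, every deterministic policy with value at least $z-\epsilon\mathbf 1$ has $\varphi\ge1/2$.

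*Proof.* Under a deterministic policy, each of the $2K$ exit histories $(r,j,y)$ goes to one of the two rewarding sinks. It contributes

$$e_r\beta_r\frac{1+\rho y\xi_j}{2J}=\frac{1+\rho y\xi_j}{16K}$$

to the corresponding objective, where $\xi$ belongs to the arm selected in layer $r$. In particular, $V_1+V_2=1/8$. Let $\bar\xi\le1$ be the average of the $K$ numbers $|\xi_j|$ on the selected arms.

For the first claim, select all the good arms. Assign the heavier exit of each pair to the first objective and the other exit to the second. This assignment is automatic in the forced family. The value is $\frac1{16}(1+\rho\bar\xi,1-\rho\bar\xi)$, which is at least $z$ on $\mathcal E$.

For the second claim, suppose $V\succeq z-\epsilon\mathbf 1$, and note that $16\epsilon=\rho g/4$. We first show that

$$16V_1\le1+\rho\bar\xi.\tag{5}$$

In the forced family this holds with equality. In the free family, suppose that $p$ exit histories are assigned to the first objective. Within each pair, the assigned exits have $|\sum y\xi_j|\le|\xi_j|$, so

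$$|16V_1-p/K|\le\rho\bar\xi.$$

The bound on $V_2$ gives $16V_1\le1+\rho+\rho g/4\le1+2\rho$. Therefore $p\le K+3K\rho<K+1$. Since $p$ is an integer, $p\le K$, and (5) follows.

The bound on $V_1$ and (5) now give $\bar\xi\ge\alpha_1-3g/8$. On $\mathcal E$ we also have $\bar\xi\le\alpha_0+\varphi g+g/8$. Together these imply $\varphi\ge1/2$. ∎

Consequently, the output of a learner as in Theorem 7.1 satisfies

$$\mathbb E\varphi\ge\frac34\cdot\frac34\cdot\frac12=\frac9{32}.\tag{6}$$

### D.3 Good Arms Are Hard to Find

Put $n_0=K/(512\rho^2)$.

**Lemma D.2.** Consider $\lfloor n_0\rfloor$ samples from one arm, with its hidden vector integrated out. Their laws under $\nu_0$ and $\nu_1$ are at total variation distance at most $1/32$.

*Proof.* For each sample, condition on whether it exits and, if so, on its pair index $j$. These data have a law that does not depend on $\xi$. Given them, the sign sequences of different pairs are independent.

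Suppose pair $j$ occurs $n_j$ times. Relative to uniform signs, its sign sequence has density

$$\mathbb E_{\nu_i}\prod_{v=1}^{n_j}(1+\rho\xi_jy_v)=\sum_{I\subseteq\{1,\dots,n_j\}}\rho^{|I|}\,\mathbb E_{\nu_i}\big[\xi_j^{|I|}\big]\prod_{v\in I}y_v.$$

Let $\Delta_u$ be the difference of the $u$-th moments of $\nu_1$ and $\nu_0$. In both families, $|\Delta_u|\le1$. The products of signs are orthonormal under the uniform law. By Cauchy–Schwarz, the distance for pair $j$ is therefore at most

$$\frac12\Big(\sum_{u\ge1}\binom{n_j}u\rho^{2u}\Delta_u^2\Big)^{1/2}.$$

Since $n_j$ is binomial, $\mathbb E\binom{n_j}u\le(n_0q_r/J)^u/u!$. Also $n_0q_r\rho^2/J\le x:=2^{-9}$. Summing over pairs and applying Jensen's inequality bounds the total distance by

$$\frac J2\Big(\sum_{u\ge1}\frac{x^u\Delta_u^2}{u!}\Big)^{1/2}.$$

In the forced family this is at most $\frac12\sqrt{2x}=1/32$. In the free family, $\Delta_u=0$ for $u<2L$ and $J\le2^L$, so it is at most $2^{L-1}x^L\le1/32$. ∎

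**Lemma D.3.** A learner with a budget of at most $mMn_0/256$ samples has $\mathbb E\varphi\le7/32$.

*Proof.* Give each arm a tape of samples, independent given its hidden vector. All other transitions are known. Fix a layer and put $B=Mn_0/16$. Let $\Pr_i$ be the law of the experiment given that arm $i$ is the good arm of this layer. Let $\Pr_\varnothing$ be the law when this layer has no good arm and the other layers are unchanged.

Let $G_i$ be the event that one of the following holds:

- more than $n_0$ of the first $\lfloor B\rfloor$ queries to this layer's arms go to arm $i$;
- arm $i$ is queried at most $n_0$ times in total, and the output policy selects it.

To decide $G_i$, it suffices to run the learner until it halts or is about to exceed $n_0$ queries to arm $i$. Thus $G_i$ depends on tape $i$ only through its first $\lfloor n_0\rfloor$ entries. Under both $\Pr_i$ and $\Pr_\varnothing$, the other tapes and the learner's coins are independent of tape $i$, and they have the same joint law. Lemma D.2 therefore gives

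$$\Pr\nolimits_i(G_i)\le\Pr\nolimits_\varnothing(G_i)+1/32.$$

In any run, at most $B/n_0+1$ of the events $G_i$ occur. Also, $G_i$ occurs whenever the learner selects arm $i$ after at most $B$ queries to this layer's arms. The probability of selecting the good arm after at most $B$ such queries is thus at most

$$\frac1M\sum_i\Pr\nolimits_i(G_i)\le\frac1{16}+\frac1M+\frac1{32}\le\frac5{32}.$$

The total budget is at most $mB/16$, so at most $m/16$ layers receive more than $B$ queries. Averaging over layers gives $\mathbb E\varphi\le5/32+1/16=7/32$. ∎

**Proof of Theorem 7.1.** By (6) and Lemma D.3, each family forces a budget greater than

$$\frac{mMn_0}{256}=2^{-29}\,\frac{mM\cdot mJg^2}{\epsilon^2}.$$

The forced family has $Jg^2=1$. If $J^*\ge J_0$, the free family has $Jg^2\ge J^*/(8L^4)\ge J^*/J_0$. In all cases, the budget is therefore at least

$$2^{-29}\,\frac{mM}{\epsilon^2}\max\Big\{m,\frac{mJ^*}{J_0}\Big\}.$$

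By (4), we have $mM=\Omega(N/L)$ and $m=\Omega(H'/L)$, and also

$$mJ^*=\Omega\Big(\frac{\min\{\Gamma H',1/\epsilon\}}{L^2}\Big),\qquad J_0=O\big(\ln^5(SAH)\big).$$

Substituting these estimates and using $L=O(\ln(SAH))$ gives the stated bound. ∎
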